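\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{\mathbb C}\newcommand{\BR}{\mathbb R}\newcommand{\BZ}{\mathbb Z}
\newcommand{\BQ}{\mathbb Q}
\newcommand{\cK}{\mathcal K}\newcommand{\cN}{\mathcal N}\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}\newcommand{\fD}{\mathfrak D}
\newcommand{\Si}{\Sigma}\newcommand{\si}{\sigma}\newcommand{\la}{\lambda}
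\newcommand{\dn}{{\downarrow}}\newcommand{\up}{{\uparrow}}
\newcommand{\Dn}{{\Downarrow}}\newcommand{\Up}{{\Uparrow}}
\newcommand{\un}[1]{\underline{#1}}
\newcommand{\ands}{\quad\mbox{and}\quad}
\DeclareMathOperator{\Sub}{Sub}\DeclareMathOperator{\Gen}{Gen}
\DeclareMathOperator{\Hom}{Hom}\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\spn}{span}\DeclareMathOperator{\codim}{codim}

\begin{document}

\title[Sharp bounds and minimality for poset-causal systems]{Poset-causal systems:\ Sharp structured bounds, Kalman decompositions and minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ter Horst and Zeelie enclosed the reachable and unobservable subspaces of a poset-causal system between direct sums of local subspaces that are optimal in the given coordinates. We determine the bounds that are optimal over all changes of coordinates respecting the partial order, and we show that they are related by duality. For every finite poset we obtain a rank criterion for the existence of a Kalman decomposition that keeps the zero pattern. We also construct a realization that is minimal, in the sense that no local state dimension can be lowered without raising another. For diamond-free posets, which cover coordinated linear systems and their duals, we describe the local dimensions of all realizations and prove a dichotomy. For a fixed diamond-free poset and rational data, minimality can be tested in polynomial time if every component of the Hasse diagram is a Dynkin or Euclidean diagram. Otherwise, non-minimality is complete for the existential theory of the reals.
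\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

Irrigation channels, river cascades and many other large networks consist of subsystems that influence each other in one direction only. Shah and Parrilo \cite{SP08} modeled such networks by a partial order on the subsystems and called the resulting linear systems poset-causal. The coordinated linear systems studied in \cite{KRS12,KRS14} form the subclass in which the subsystems are arranged in rooted trees.

A poset-causal system over $\cP=(P,\succeq)$ has the form
\begin{equation}\label{eqSys}
\dot x_i=\sum_{j\succeq i}(A_{ij}x_j+B_{ij}u_j),\qquad
y_i=\sum_{j\succeq i}(C_{ij}x_j+D_{ij}u_j),\qquad i\in P.
\end{equation}
Its state space $\cX$ is the direct sum of local state spaces $\cX_j$. A subspace is called \emph{structured} if it is a direct sum of subspaces of the $\cX_j$. The reachable subspace $\cR$ and the unobservable subspace $\cN$ need not be structured, so the classical Kalman reduction may destroy the form \eqref{eqSys}.

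Kempker, Ran and van Schuppen derived controllability and observability decompositions for coordinated linear systems \cite{KRS12}, and studied several notions of minimality for them \cite{KRS14}. Lessard, Kristalny and Rantzer \cite{LKR13} showed that a controllable and observable poset-causal realization always exists over a chain, but not over every poset. Du and Li \cite{DL26} consider which sparsity patterns a classically minimal realization can have. The work closest to ours is that of ter Horst and Zeelie \cite{HZ}. Writing $\pi_j$ for the projection onto $\cX_j$, they prove in \cite[Theorem 3.3]{HZ} that
\begin{equation}\label{eqHZ}
\cR^\circ:=\bigoplus_{j\in P}(\cR\cap\cX_j)\ \subseteq\ \cR\ \subseteq\ \bigoplus_{j\in P}\pi_j\cR=:\widetilde\cR
\end{equation}
are the best structured bounds for $\cR$. They obtain analogous bounds for $\cN$, relate the two by duality, and derive a structured reduction, which need not be minimal. They leave open whether there is a Kalman decomposition that keeps the zero pattern, how to find a minimal poset-causal realization, and how to recognize one.

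The bounds \eqref{eqHZ} refer to fixed coordinates. However, the form \eqref{eqSys} survives every change of state coordinates that has the zero pattern of $A$, and this freedom can close the gap in \eqref{eqHZ} completely, even when $\cR^\circ=\{0\}$ and $\widetilde\cR=\cX$. We define structured subspaces with
\[
\cR^\circ\subseteq\cR^-\subseteq\cR^+\subseteq\widetilde\cR,
\]
and show in Theorem \ref{T:Contr} that one such change of coordinates $T$ achieves $\cR^-\subseteq T\cR\subseteq\cR^+$, while none does better on either side. We also determine, for each poset, the largest possible ratio $\dim\cR^+/\dim\cR$. Together with their duals, these bounds give a necessary and sufficient condition for a poset-causal Kalman decomposition. They also give a reduction that is at least as small as that of \cite[Proposition 6.4]{HZ} in every subsystem.

We call a system minimal if no local state dimension can be lowered without raising another. This is weaker than having the least total dimension. A minimal realization can be found by linear algebra over every poset (Theorem \ref{T:Shift}). Recognizing one is harder, and we settle this problem for diamond-free posets, in which every interval is a chain. There the new bounds identify the possible local dimensions in terms of the subrepresentations of a single quiver representation (Theorem \ref{T:Dims}). For a fixed diamond-free poset and rational data, minimality is then decidable in polynomial time if all components of the Hasse diagram are Dynkin or Euclidean diagrams, and non-minimality is $\exists\BR$-complete in every other case (Theorem \ref{T:Dich}). For a single coordinator, the change occurs between four and five followers.

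Several of our tools are borrowed. Realizations are built from shift-invariant spaces as in Kalman's module theory \cite{KFA69}. The algorithm uses Schofield's theory of general representations \cite{S92}; for Dynkin quivers, a numerical criterion for the existence of subrepresentations was given by Kerkmann and Reineke \cite{KR14}. Reineke \cite{Re13} and Ringel \cite{Ri18} encode projective varieties as varieties of subrepresentations. Our hardness proof follows them in using a rank one condition and in attaching a vertex to a representation-infinite subquiver. Here we need in addition a construction of polynomial size, and an explicit realization that can be improved exactly when the variety has a real point.

The paper is organized as follows. Section \ref{S:Prelim} fixes the notation. The bounds for $\cR$ are proved in Section \ref{S:Contr} and dualized in Section \ref{S:Obs}. Section \ref{S:Kalman} deals with Kalman decompositions and reductions, and Section \ref{S:Min} with minimality.

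\section{Poset-causal systems}\label{S:Prelim}

\subsection{Order structures}
Let $\cP=(P,\succeq)$ be a poset with $P=\{1,\ldots,p\}$, and let $\cP_d$ be the poset with the reversed order. Put
\[
\dn j=\{i\colon j\succeq i\},\quad \up j=\{i\colon i\succeq j\},\quad
\Dn j=\dn j\setminus\{j\},\quad \Up j=\up j\setminus\{j\}.
\]
We write $w(\cP)$ for the largest size of an antichain contained in one of the sets $\dn j$. Coordinated linear systems correspond to $w(\cP_d)=1$.

The \emph{Hasse quiver} $Q$ has vertex set $P$ and an arrow $k\to j$ whenever $j\succ k$ and no element lies strictly between them. Thus arrows point upstream. We call $\cP$ \emph{diamond-free} if each set $\dn i\cap\up j$ is totally ordered. Equivalently, there is at most one directed path between any two vertices of $Q$. In that case we have the disjoint unions
\begin{equation}\label{eqDisj}
\Dn j=\bigsqcup_{k\to j}\dn k\ands \Up j=\bigsqcup_{j\to k}\up k.
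\end{equation}
The class of diamond-free posets is closed under duality and contains the posets of all coordinated linear systems. We call a diamond-free poset \emph{tame} if each component of the undirected graph of $Q$ is a Dynkin diagram ($A_n,D_n,E_6,E_7,E_8$) or a Euclidean diagram ($\widetilde A_n,\widetilde D_n,\widetilde E_6,\widetilde E_7,\widetilde E_8$).

\subsection{Causal block matrices}
Let $\cX=\bigoplus_j\cX_j$ and $\cY=\bigoplus_j\cY_j$ be orthogonal sums of real Euclidean spaces, some of which may be zero. For $S\subseteq P$, put $\cX_S=\bigoplus_{j\in S}\cX_j$ and let $\pi_S$ be the projection onto the components in $S$. A linear map $\Gamma\colon\cX\to\cY$ is \emph{causal} if $\Gamma\cX_j\subseteq\cY_{\dn j}$ for all $j$, that is, if $\Gamma_{ij}=0$ unless $j\succeq i$. By transitivity, a causal map satisfies
\begin{equation}\label{eqCausal}
\Gamma\cX_{\dn j}\subseteq\cY_{\dn j}\ands
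\pi_S\Gamma=\pi_S\Gamma\pi_S\quad\mbox{for $S=\up j$ and $S=\Up j$}.
\end{equation}
Products and inverses of causal maps are causal, and their diagonal blocks are the products and inverses of the diagonal blocks. An invertible causal map $T\colon\cX\to\cX$ is called a \emph{causal similarity}. It is \emph{normalized} if $T_{jj}=I$ for all $j$. Every causal map with identity diagonal blocks is invertible, because it is block triangular for a suitable numbering of $P$.

\subsection{Systems and realizations}
A \emph{poset-causal system} $\Si\sim(A,B,C,D)$ is given by four causal matrices. We denote its input, state and output spaces by $\cU$, $\cX$ and $\cY$, and put $n_j=\dim\cX_j$, $\un n=(n_1,\ldots,n_p)$ and $n=\sum_jn_j$. As usual,
\[
\cR=\cR(A,B)=\sum_{k\ge0}A^kB\,\cU\ands \cN=\bigcap_{k\geq 0}\ker CA^k.
\]
For a causal similarity $T$, the system $T\Si\sim(TAT^{-1},TB,CT^{-1},D)$ is poset-causal, with reachable subspace $T\cR$ and unobservable subspace $T\cN$. The \emph{dual system} $(A^\intercal,C^\intercal,B^\intercal,D^\intercal)$ is poset-causal over $\cP_d$. A superscript $d$ refers to the dual system or the dual order, so that $\cR^d=\cN^\perp$ and $\cN^d=\cR^\perp$.

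\begin{defn}
A \emph{realization} of $\Si$ is a real poset-causal system over $\cP$ with the same local input and output spaces, the same matrix $D$, and the same moments $G_k=CA^kB$, $k\geq0$. Let $\fD(\Si)\subseteq\BZ_+^p$ be the set of vectors of local state dimensions of the realizations of $\Si$. We call $\Si$ \emph{minimal} if $\un n$ is a minimal element of $\fD(\Si)$ in the componentwise order.
\end{defn}

Since idle states can be added to any subsystem, we have $\fD(\Si)+\BZ_+^p=\fD(\Si)$.

\section{Sharp structured bounds for the reachable subspace}\label{S:Contr}

\subsection{The lower and upper bounds}

\begin{defn}
For a subspace $\cV\subseteq\cX$ and $j\in P$, put
\[
\cV_j^-=\pi_j(\cV\cap\cX_{\dn j}),\qquad
\cV_j^+=\pi_j(\cV\cap\ker\pi_{\Up j}),\qquad
\cV^\pm=\bigoplus_{j\in P}\cV_j^\pm.
\]
\end{defn}

Thus $\cR_j^-$ consists of the local states that can be reached with every subsystem outside $\dn j$ ending at rest. For $\cR_j^+$ this is required only of the subsystems strictly upstream of $j$. From the definition we get
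\begin{equation}\label{eqBasic}
\cV\cap\cX_j\subseteq\cV_j^-\subseteq\cV_j^+\subseteq\pi_j\cV.
\end{equation}
In particular, $\cV^\pm=\cV$ if $\cV$ is structured. Since $\cV_j^+$ is the kernel of $\pi_{\Up j}$ on $\pi_{\up j}\cV$, we also have
\begin{equation}\label{eqRank}
\dim\cV_j^+=\dim\pi_{\up j}\cV-\dim\pi_{\Up j}\cV.
\end{equation}
The following theorem sharpens the bounds \eqref{eqHZ} and their optimality.

\begin{thm}\label{T:Contr}
Let $\Si$ be a poset-causal system over any finite poset $\cP$.
\begin{enumerate}
\item[(i)] We have $\cR^\circ\subseteq\cR^-\subseteq\cR^+\subseteq\widetilde\cR$. The spaces $\cR_j^\pm$ are $A_{jj}$-invariant and contain $\cR(A_{jj},B_{jj})$.
\item[(ii)] There is a normalized causal similarity $T$ such that
\[
\cR^\circ(T\Si)=\cR^-\subseteq T\cR\subseteq\cR^+=\widetilde\cR(T\Si).
\]
\item[(iii)] Let $T$ be any causal similarity, and let $\cQ=\bigoplus_j\cQ_j$ and $\cS=\bigoplus_j\cS_j$ be structured subspaces with $\cQ\subseteq T\cR\subseteq\cS$. Then $\cQ_j\subseteq T_{jj}\cR_j^-$ and $T_{jj}\cR_j^+\subseteq\cS_j$ for all $j$. Hence some causal similarity makes $\cR$ structured if and only if $\cR^-=\cR^+$.
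\item[(iv)] We have $\dim\cR^+\le w(\cP)\dim\cR$. For every $\cP$, equality holds for some system with $\cR\neq\{0\}$.
\item[(v)] If $\cP$ is diamond-free and $T$ is as in \textup{(ii)}, then
\[
T^{-1}\cR^+=\{x\in\cX\colon \pi_{\up j}x\in\pi_{\up j}\cR\mbox{ for all }j\in P\},
\]
and this subspace is $A$-invariant.
\end{enumerate}
\end{thm}

Parts (i) and (ii) give $\bigoplus_j\cR(A_{jj},B_{jj})\subseteq T\cR$. This inclusion is false without $T$, by \cite[Example 3.11]{HZ}. It contains \cite[Theorem 3.10]{HZ}, which says that controllability of the local systems implies controllability. We prove the theorem after two lemmas about arbitrary subspaces.

\begin{lem}\label{L:Cov}
Let $\cV,\cW\subseteq\cX$ be subspaces. If $\Gamma$ is causal and $\Gamma\cV\subseteq\cW$, then $\Gamma_{jj}\cV_j^\pm\subseteq\cW_j^\pm$. In particular, $(T\cV)_j^\pm=T_{jj}\cV_j^\pm$ for every causal similarity $T$. Moreover,
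\begin{equation}\label{eqPerp}
(\cV^\perp)_j^{-,d}=\cX_j\ominus\cV_j^+\ands(\cV^\perp)_j^{+,d}=\cX_j\ominus\cV_j^-.
\end{equation}
\end{lem}

\begin{proof}[\bf Proof]
By \eqref{eqCausal}, the spaces $\cX_{\dn j}$ and $\ker\pi_{\Up j}$ are $\Gamma$-invariant, and $\pi_j\Gamma=\Gamma_{jj}\pi_j$ on both. This proves the first claim. Applying it to $T$ and $T^{-1}$ gives the second.

A vector $x\in\cX_j$ is orthogonal to $\cV_j^+$ exactly when it lies in
\[
(\cV\cap\ker\pi_{\Up j})^\perp=\cV^\perp+\cX_{\Up j}.
\]
This means that $x\in\pi_j(\cV^\perp\cap\cX_{\up j})$, which is the first identity in \eqref{eqPerp}. The second is the first one applied to $\cV^\perp$ and $\cP_d$.
\end{proof}

\begin{lem}\label{L:T}
For every subspace $\cV\subseteq\cX$ there is a normalized causal similarity $T$ with $\cV^-\subseteq T\cV\subseteq\cV^+$.
\end{lem}

\begin{proof}[\bf Proof]
We define a linear map $L$ on each $\cX_j$. On $\cV_j^+$ it is the identity. For $x$ in a basis of $\cX_j\ominus\cV_j^+$, use \eqref{eqPerp} to choose $Lx\in\cV^\perp\cap\cX_{\up j}$ with $\pi_jLx=x$. Then $L^\intercal$ is a normalized causal similarity. Since $L$ maps $(\cV^+)^\perp$ into $\cV^\perp$, the space $\cW=L^\intercal\cV$ is contained in $\cV^+$. By Lemma \ref{L:Cov} we have $\cW^-=\cV^-$.

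Next, let $S$ be the identity on each $\cX_j\ominus\cV_j^-$. For $x$ in a basis of $\cV_j^-$, choose $Sx\in\cW\cap\cX_{\dn j}$ with $\pi_jSx=x$. Then $S$ is a normalized causal similarity with $S\cV^-\subseteq\cW\subseteq\cV^+$. It fixes $\cV^+\ominus\cV^-$, so $S\cV^+=\cV^+$. Hence $T=S^{-1}L^\intercal$ has the required property.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Contr}]
The inclusions in (i) are \eqref{eqBasic}, and the invariance follows from Lemma \ref{L:Cov} with $\Gamma=A$. As $B\cU_j\subseteq\cR\cap\cX_{\dn j}$, the space $\cR_j^-$ contains the range of $B_{jj}$, and therefore $\cR(A_{jj},B_{jj})$.

In the situation of (iii), Lemma \ref{L:Cov} gives
\[
\cQ_j=\cQ_j^-\subseteq(T\cR)_j^-=T_{jj}\cR_j^-\ands
T_{jj}\cR_j^+=(T\cR)_j^+\subseteq\cS_j^+=\cS_j.
\]
For $T$ as in Lemma \ref{L:T}, it follows that $\cR^-$ is the largest structured subspace of $T\cR$ and that $\cR^+$ is the smallest structured subspace containing $T\cR$. This proves (ii) and (iii).

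For (iv), choose a basis of $\cR$ among the columns of the matrices $A^kB$. Each basis vector lies in some $\cX_{\dn i}$. So it suffices to show that adjoining a vector $x\in\cX_{\dn i}$ to a subspace $\cV$ raises $\dim\cV^+$ by at most $w(\cP)$. By \eqref{eqRank}, $\dim\cV_j^+$ rises by at most one, and it rises only if
\[
\pi_{\up j}x\notin\pi_{\up j}\cV\ands \pi_{\Up j}x\in\pi_{\Up j}\cV.
\]
The first condition forces $j\in\dn i$. If $j\succ j'$, then $\up j\subseteq\Up j'$, so the first condition for $j$ contradicts the second for $j'$. The indices in question thus form an antichain in $\dn i$, and the inequality follows. For equality, put one state at each element of an antichain of size $w(\cP)$ in some $\dn i$, and no states elsewhere. Take $A=0$ and a single input at $i$, with all entries of $B$ equal to $1$. Then $\dim\cR=1$ and $\cR^+=\cX$.

For (v), denote the right-hand side by $\cK$. By \eqref{eqCausal}, $\cK$ is $A$-invariant and the corresponding space for $T\Si$ is $T\cK$. We may therefore assume that $T=I$. Then $\cR\subseteq\cK\subseteq\widetilde\cR=\cR^+$, and it remains to show that $\pi_{\up j}\cR=\pi_{\up j}\cR^+$ for all $j$. Assume that this holds for all elements of $\Up j$. The space $\cR$ is spanned by vectors from the spaces $\cX_{\dn i}$. By \eqref{eqDisj}, each set $\dn i$ meets at most one of the sets $\up k$ with $j\to k$. Consequently,
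\[
\pi_{\Up j}\cR=\bigoplus_{j\to k}\pi_{\up k}\cR=\bigoplus_{j\to k}\pi_{\up k}\cR^+=\pi_{\Up j}\cR^+.
\]
Now \eqref{eqRank} shows that $\pi_{\up j}\cR\subseteq\pi_{\up j}\cR^+$ have the same dimension. This completes the induction.
\end{proof}

\subsection{Examples}

\begin{ex}
Let $\cP$ be the chain $1\succ\cdots\succ p$, with $p\geq2$ and scalar states $\dot x_j=u_1$. Then $\cR^\circ=\{0\}$ and $\widetilde\cR=\cX$, so \eqref{eqHZ} gives no information. The new bounds coincide: $\cR^-=\cR^+=\cX_1$. More generally, by (ii)--(iv), the reachable subspace of every system over $\cP$ can be made structured if and only if $w(\cP)=1$. This applies to \cite[Example 3.6]{HZ}, where $\cR^\circ$ and $\widetilde\cR$ have dimensions $7$ and $9$, while $\cR^-=\cR^+$ has dimension $8$.
\end{ex}

\begin{ex}
The invariance in (v) can fail over the diamond $1\succ2,3\succ4$. Take $\un n=(0,1,1,1)$, $\dot x_2=\dot x_3=u_1$ and $\dot x_4=x_2-x_3$. Then $\cR^+=\cX_2\oplus\cX_3$. The only $A$-invariant plane containing $\cR$ is $\cR+\cX_4$. It is not of the form $T^{-1}\cR^+$, because $T\cX_4=\cX_4$.
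\end{ex}

\section{Observability and duality}\label{S:Obs}

In fixed coordinates, the best structured bounds for $\cN$ are $\overline\cN=\bigoplus_j(\cN\cap\cX_j)$ and $\cN^\circ=\bigoplus_j\pi_j\cN$; see \cite[Theorems 4.3 and 5.1]{HZ} for these and their duality with \eqref{eqHZ}. They improve as follows.

\begin{thm}\label{T:Obs}
For every poset-causal system we have
\[
(\cR^\pm)^d=(\cN^\mp)^\perp,\qquad(\cN^\pm)^d=(\cR^\mp)^\perp,\qquad
\overline\cN\subseteq\cN^-\subseteq\cN^+\subseteq\cN^\circ.
\]
There is a normalized causal similarity $T$ with
\begin{equation}\label{eqObs}
\overline\cN(T\Si)=\cN^-\subseteq T\cN\subseteq\cN^+=\cN^\circ(T\Si),
\end{equation}
and Theorem \textup{\ref{T:Contr}(iii)} holds with $\cN$ in place of $\cR$. Moreover, $\codim\cN^-\le w(\cP_d)\codim\cN$, and the constant is sharp. If $\cP$ is diamond-free, then
\begin{equation}\label{eqNfree}
T^{-1}\cN^-=\sum_{j\in P}(\cN\cap\cX_{\dn j}).
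\end{equation}
\end{thm}

\begin{proof}[\bf Proof]
The first display follows from \eqref{eqPerp} and \eqref{eqBasic}. The map $T\mapsto T^{-\intercal}$ is a bijection between the causal similarities over $\cP$ and those over $\cP_d$, and $(T\cN)^\perp=T^{-\intercal}\cR^d$. The other claims therefore follow by taking orthogonal complements in Theorem \ref{T:Contr} for the dual system. For \eqref{eqNfree}, note that the subspace in part (v) becomes $\bigcap_j(\cN^\perp+\cX_{\dn j}^\perp)$.
\end{proof}

\section{Kalman decomposition and Kalman reduction}\label{S:Kalman}

\subsection{The decomposition}
We say that $\Si$ has a \emph{poset-causal Kalman decomposition} if there is a causal similarity $T$ for which $T\cR$ and $T\cN$ are both structured. In that case the four summands of the classical Kalman decomposition of $T\Si$ can be chosen subsystem by subsystem, and all blocks of the resulting Kalman form are causal.

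\begin{thm}\label{T:Kalman}
A system over any finite poset has a poset-causal Kalman decomposition if and only if
\begin{equation}\label{eqKal}
\dim(\cR^-+\cN^-)+\dim(\cR\cap\cN)^-=\dim\cR+\dim\cN.
\end{equation}
\end{thm}

\begin{proof}[\bf Proof]
By Lemma \ref{L:Cov}, both sides are invariant under causal similarities. They agree when $\cR$ and $\cN$ are structured, so the condition is necessary.

Since $(\cR\cap\cN)^-\subseteq\cR^-\cap\cN^-$, the left-hand side is at most $\dim\cR^-+\dim\cN^-$. Lemma \ref{L:T} gives $\dim\cR^-\le\dim\cR$ and $\dim\cN^-\le\dim\cN$. Hence \eqref{eqKal} implies
\[
(\cR\cap\cN)^-=\cR^-\cap\cN^-,\qquad\dim\cR^-=\dim\cR,\qquad\dim\cN^-=\dim\cN.
\]
Choose a basis of $\cX_j$ that contains bases of $\cR_j^-\cap\cN_j^-$, $\cR_j^-$ and $\cN_j^-$. For each basis vector $x$, choose $Sx\in\cX_{\dn j}$ with $\pi_jSx=x$, such that $Sx\in\cR$ if $x\in\cR_j^-$ and $Sx\in\cN$ if $x\in\cN_j^-$. The first identity above allows both requirements to be met together. Then $S$ is a causal similarity with $S\cR^-\subseteq\cR$ and $S\cN^-\subseteq\cN$. By dimension these are equalities, and we take $T=S^{-1}$.
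\end{proof}

The condition can fail over a chain, although there $\cR$ and $\cN$ can each be made structured. For $1\succ2$, scalar states $\dot x_1=\dot x_2=u_1$ and the single output $y_2=x_2$, the two sides of \eqref{eqKal} are $1$ and $2$.

\subsection{The reduction}
When \eqref{eqKal} fails, the two bounds can still be used one after the other. We call a system \emph{reduced} if $\cR^+=\cX$ and $\cN^-=\{0\}$.

\begin{thm}\label{T:Red}
Finitely many causal similarities and compressions to structured subspaces turn any poset-causal system into a reduced realization with local dimensions
\begin{equation}\label{eqRed}
n_j'\le\dim\cR_j^+-\dim(\cR\cap\cN)_j^-,\qquad j\in P.
\end{equation}
Every minimal system is reduced. The converse holds for all systems over $\cP$ if and only if $\cP$ is a disjoint union of chains, and then both properties are equivalent to being controllable and observable.
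\end{thm}

The reduction in \cite[Proposition 6.4]{HZ} starts from $\pi_j\cR$ and removes a subspace of $\cR\cap\cN\cap\cX_j$. By \eqref{eqBasic}, its local dimensions are at least the right-hand side of \eqref{eqRed}.

\begin{proof}[\bf Proof]
A compression to a structured subspace is poset-causal. If the subspace contains the reachable subspace, then the compressed state matrix agrees with the original one on reachable vectors, so the moments are preserved. By duality, the same is true if the subspace contains the orthogonal complement of the unobservable subspace. We may therefore alternate two steps:
\begin{enumerate}
\item[(a)] apply $T$ from Theorem \ref{T:Contr}(ii) and compress to $\cR^+$;
\item[(b)] apply $T$ from \eqref{eqObs} and compress to $(\cN^-)^\perp$.
\end{enumerate}
Neither step raises a local dimension. Unless the system is reduced, one of them lowers a local dimension. Hence the process reaches a reduced system, and minimal systems are reduced. After the first step, $T(\cR\cap\cN)$ is still unobservable. By Lemma \ref{L:Cov}, the second step then removes at least $\dim(\cR\cap\cN)_j^-$ states at $j$. This proves \eqref{eqRed}.

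The poset $\cP$ is a disjoint union of chains exactly when $w(\cP)=w(\cP_d)=1$. In that case, Theorems \ref{T:Contr}(iv) and \ref{T:Obs} show that a reduced system is controllable and observable. It then has the least total dimension, and so is minimal.

Otherwise we may assume, by duality, that $1\succ2$ and $1\succ3$ with $2$ and $3$ incomparable. Give all other subsystems zero spaces, let $u_1=(u,u')$, and consider
\[
\dot x_1=u,\quad\dot x_2=\dot x_3=u',\quad y_2=(x_1,x_2),\quad y_3=x_3.
\]
This system is reduced. It is not minimal, because it has the realization $\dot x_1=u'$, $\dot x_2=u$, $y_2=(x_2,x_1)$, $y_3=x_1$.
\end{proof}

\section{Minimality}\label{S:Min}

\subsection{Realizations from shift-invariant spaces}
Let $\si$ be the backward shift on sequences $(y_0,y_1,\ldots)$ in $\cY$, and let $\pi_i$ act on sequences termwise. For $S\subseteq P$, define
\[
H_S=\spn\{(G_ku,G_{k+1}u,\ldots)\colon k\ge0,\ u\in\cU_S\}.
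\]
This is the column space of a Hankel matrix. Its dimension is the McMillan degree of the block columns of the transfer function indexed by $S$. The sequences in $H_{\dn j}$ take values in $\cY_{\dn j}$.

\begin{thm}\label{T:Shift}
Every system over any finite poset has a minimal realization with local dimensions $\dim H_{\dn j}-\dim H_{\Dn j}$, $j\in P$.
\end{thm}

We call $V=(V(j))_{j\in P}$ an \emph{admissible family} if each $V(j)$ is a finite-dimensional $\si$-invariant space of sequences in $\cY_{\dn j}$ that contains $H_{\dn j}$, and if $V(k)\subseteq V(j)$ whenever $k\preceq j$. For such a family, put
\[
\nu_j(V)=\dim V(j)-\dim\sum_{k\prec j}V(k).
\]

\begin{lem}\label{L:Shift}
Every admissible family $V$ yields a realization with local dimensions $\nu_j(V)$. Conversely, let $(A',B',C',D)$ be a realization with state space $\cX'$, and put $\cO x=(C'A'^kx)_{k\geq0}$. Then $V(j)=\cO\cX'_{\dn j}$ is an admissible family with $\nu_j(V)\le\dim\cX_j'$.
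\end{lem}

\begin{proof}[\bf Proof]
Let $\cX_j'$ be a complement of $\sum_{k\prec j}V(k)$ in $V(j)$. Let $\cX'$ be the external direct sum of these spaces, and let $\cO$ add up the components of a vector in $\cX'$. By induction, $\cO\cX'_{\dn j}=V(j)$. For $x\in\cX_j'$ and $u\in\cU_j$ we can thus choose $A'x$ and $B'u$ in $\cX'_{\dn j}$, linearly in $x$ and $u$, such that
\begin{equation}\label{eqInter}
\cO A'x=\si\cO x\ands\cO B'u=(G_0u,G_1u,\ldots).
\end{equation}
Let $C'x$ be the initial term of $\cO x$. These three maps are causal, and $C'A'^kB'=G_k$.

For the converse, note that \eqref{eqInter} holds for every realization. With \eqref{eqCausal}, this shows that $V$ is admissible. The inequality follows from $V(j)=\cO\cX_j'+\sum_{k\prec j}V(k)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Shift}]
The family $(H_{\dn j})_j$ is admissible and $\sum_{k\prec j}H_{\dn k}=H_{\Dn j}$, so the realization exists. Suppose that another realization has $n_j'\le\dim H_{\dn j}-\dim H_{\Dn j}$ for all $j$, and let $V$ be its family. If $V(k)=H_{\dn k}$ for all $k\prec j$, then
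\[
n_j'\ge\dim V(j)-\dim H_{\Dn j}\ge\dim H_{\dn j}-\dim H_{\Dn j}.
\]
Hence equality holds and $V(j)=H_{\dn j}$. By induction, equality holds for every $j$.
\end{proof}

\subsection{Diamond-free posets}
From now on $\cP$ is diamond-free. A \emph{representation} $N$ of $Q$ consists of finite-dimensional spaces $N(j)$ and a linear map $N(k)\to N(j)$ for each arrow $k\to j$. A \emph{subrepresentation} is a family of subspaces that is preserved by these maps. Let $\Sub(N)\subseteq\BZ_+^p$ be the set of dimension vectors of the subrepresentations of $N$, taken over the same field as $N$. For an endomorphism $\si$ of $N$, let $\Sub(N,\si)$ be the set of dimension vectors of the $\si$-invariant subrepresentations. For $d,e\in\BZ^p$, put
\[
\mu(e)_j=e_j-\sum_{k\to j}e_k\ands\langle e,d\rangle=\sum_j\mu(e)_jd_j.
\]
The latter is the Euler form of $Q$.

For each $i$, choose a finite-dimensional $\si$-invariant space $Z_i\supseteq\pi_iH_P$ of sequences in $\cY_i$, for instance $Z_i=\pi_iH_P$. Define
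\[
Z(j)=\bigoplus_{i\in\dn j}Z_i,\qquad M(j)=Z(j)/H_{\dn j},\qquad h_j=\dim H_{\dn j}.
\]
The inclusions $Z(k)\subseteq Z(j)$ make $M$ a real representation of $Q$, and $\si$ induces an endomorphism of $M$.

\begin{thm}\label{T:Dims}
For every system $\Si$ over a diamond-free poset,
\[
\fD(\Si)=\{\mu(h+e)\colon e\in\Sub(M,\si)\}+\BZ_+^p.
\]
\end{thm}

\begin{proof}[\bf Proof]
The $\si$-invariant subrepresentations of $M$ correspond to the admissible families with $V(j)\subseteq Z(j)$. For such a family, \eqref{eqDisj} gives $\sum_{k\prec j}V(k)=\bigoplus_{k\to j}V(k)$. Hence $\nu_j(V)=\mu(h+e)_j$, where $e$ is the dimension vector of the subrepresentation. Lemma \ref{L:Shift} now gives the inclusion $\supseteq$.

For the other inclusion it suffices, by Theorem \ref{T:Red} and Lemma \ref{L:Shift}, to show that the family of a reduced realization satisfies $V(j)\subseteq Z(j)$. Let $x$ be a state of such a realization and let $i\in P$. By Theorem \ref{T:Contr}(v), there is a reachable state $x'$ with $\pi_{\up i}x'=\pi_{\up i}x$. Then \eqref{eqCausal} gives $\pi_i\cO x=\pi_i\cO x'\in\pi_iH_P\subseteq Z_i$, as required.
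\end{proof}

Recall that $\exists\BR$ is the class of problems that reduce in polynomial time to real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. We now state the main result of this section.

\begin{thm}\label{T:Dich}
Fix a diamond-free poset $\cP$, and consider systems over $\cP$ given by rational matrices.
\begin{enumerate}
\item[(i)] If $\cP$ is tame, then the minimal elements of $\fD(\Si)$ can be listed in polynomial time. In particular, minimality is decidable in polynomial time.
\item[(ii)] If $\cP$ is not tame, then deciding whether a system is non-minimal is $\exists\BR$-complete, even for systems with $A=0$ and $D=0$.
\end{enumerate}
\end{thm}

The two parts are proved in Subsections \ref{SS:Tame} and \ref{SS:Wild}.

\subsection{Results on quiver representations}
We use the following known results for a connected quiver without oriented cycles. Representations are real or complex. A representation $N$ is \emph{rigid} if $\Ext^1(N,N)=0$. In that case, the tuples of complex matrices isomorphic to its complexification $N_\BC$ form a Zariski open set. Let $\Gen(d)$ be the set of those $e$ that lie in $\Sub(N)$ for every complex representation $N$ with dimension vector $d$. The first result is \cite[Theorems 3.3 and 5.4]{S92}; for the others, see \cite{DR76,CB92}.

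\begin{enumerate}
\item[(Q1)] For $0\le e\le d$, the following are equivalent: $e\in\Gen(d)$; $\Ext^1(N',N'')=0$ for some complex $N'$ and $N''$ with dimension vectors $e$ and $d-e$; $\langle e',d-e\rangle\ge0$ for all $e'\in\Gen(e)$.

\item[(Q2)] Every indecomposable representation of a Dynkin quiver is rigid. Every connected graph that is not Dynkin contains a Euclidean subgraph.

\item[(Q3)] For a Euclidean quiver, let $\delta$ be the smallest vector of positive integers with $\langle\delta,\delta\rangle=0$, and put $\theta(e)=\langle e,\delta\rangle$. An indecomposable is \emph{preprojective}, \emph{regular} or \emph{preinjective} if $\theta$ is positive, zero or negative, respectively, on its dimension vector. The same words apply to direct sums of indecomposables of one kind. In this order of the three kinds, $\Hom$ vanishes from a later kind to an earlier one, and $\Ext^1$ vanishes from an earlier kind to a later one. The non-regular indecomposables are rigid and defined over $\BQ$. The dimension vectors of the preprojective indecomposables are the $d\ge0$ with $\langle d,d\rangle=1$ and $\theta(d)>0$.

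\item[(Q4)] The regular representations form an abelian category, with the usual kernels and cokernels, in which every indecomposable has a unique composition series. Over $\BC$, its simple objects are finitely many \emph{exceptional} ones, which are defined over $\BQ$, and infinitely many others, which have dimension vector $\delta$. There is a permutation $\tau$ of the exceptional ones such that a regular indecomposable containing an exceptional simple $S$ has successive composition factors $S,\tau^{-1}S,\tau^{-2}S,\ldots$. For any other regular indecomposable $N$, all factors have dimension vector $2\delta$ if $N$ is real and $N_\BC$ decomposes, and $\delta$ otherwise.
\end{enumerate}

Since Grassmannians are projective varieties, the condition $e\in\Sub(N)$ is closed on tuples of matrices. This holds in the Zariski topology over $\BC$ and in the usual topology over $\BR$. By (Q3), a representation is preprojective exactly when $\theta>0$ on all its nonzero subrepresentations. Likewise, one with dimension vector $\delta$ is simple regular exactly when $\theta>0$ on all its nonzero proper subrepresentations. Over $\BC$, both properties are therefore Zariski open. We write $\Pi$ for the set of dimension vectors of preprojective representations, including $0$.

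\subsection{The tame case}\label{SS:Tame}
We first eliminate the shift. Let $M_\la$ be the generalized eigenspace of $\si$ at $\la$. It is a subrepresentation of $M$ for real $\la$, and of $M_\BC$ otherwise. Sums of sets below are Minkowski sums.

\begin{lem}\label{L:NoShift}
We have $\Sub(N'\oplus N'')=\Sub(N')+\Sub(N'')$ for all representations $N'$ and $N''$, and
\[
\Sub(M,\si)=\sum_{\la\in\BR}\Sub(M_\la)+\sum_{\operatorname{Im}\la>0}\{2e\colon e\in\Sub(M_\la)\}.
\]
\end{lem}

\begin{proof}[\bf Proof]
The dimension vector of $E\subseteq N'\oplus N''$ is the sum of those of $E\cap N'$ and of the projection of $E$ to $N''$. This gives one inclusion in the first claim, and the other is clear.

An invariant subrepresentation of $M$ amounts to an invariant subrepresentation of each $M_\la$, with conjugate choices at $\la$ and $\bar\la$. So it remains to prove that $\Sub(M_\la,\si)=\Sub(M_\la)$. We use the argument behind Borel's fixed point theorem. For a subrepresentation $E$ of $M_\la$ and $t\in\BR$, put $E_t=\exp(t(\si-\la))E$. Since $\si-\la$ is nilpotent, the Pl\"ucker coordinates of each $E_t(j)$ are polynomials in $t$. Hence $E_t$ has a limit $E_\infty$ as $t\to\infty$, which is a subrepresentation with the same dimension vector. For every $s\in\BR$,
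\[
\exp(s(\si-\la))E_\infty=\lim_{t\to\infty}E_{s+t}=E_\infty.
\]
Differentiating at $s=0$ shows that $E_\infty$ is $\si$-invariant.
\end{proof}

\begin{lem}\label{L:Indec}
Let $N$ be a real or complex indecomposable representation of a Dynkin or Euclidean quiver, with dimension vector $d$. If $N$ is rigid, then $\Sub(N)=\Gen(d)$. If $N$ is regular, and its composition series $0=N_0\subset\cdots\subset N_t=N$ has dimension vectors $d^0,\ldots,d^t$, then
\[
\Sub(N)=\bigcup_{0\le a\le b\le t}\Bigl(d^a+\bigl(\Gen(d^b-d^a)\cap\Pi\bigr)\Bigr).
\]
\end{lem}

\begin{proof}[\bf Proof]
For $e\le c$, let $\cT(e,c)$ be the linear space of tuples of complex matrices, with dimension vector $c$, for which the first $e_j$ basis vectors at the vertices $j$ span a subrepresentation.

Let $N$ be rigid. The isomorphism class of $N_\BC$ is open and dense, so $\Sub(N)\subseteq\Gen(d)$. The reverse inclusion needs proof only for real $N$. If $e\in\Gen(d)$, this class meets $\cT(e,d)$ in a nonempty Zariski open set, which contains a real point. By the Noether--Deuring theorem, that point is isomorphic to $N$ over $\BR$. Hence $e\in\Sub(N)$.

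Let $N$ be regular and $E\subseteq N$. Take $a$ maximal with $N_a\subseteq E$ and $b$ minimal with $E\subseteq N_b$. By (Q3), $E/N_a$ has no preinjective summand. A nonzero regular summand would contain $N_{a+1}/N_a$ by (Q4), contrary to the choice of $a$. So $E/N_a$ is preprojective. Similarly, $N_b/E$ has no preprojective summand. If it had a nonzero regular summand, the kernel of the map from $N_b$ onto that summand would be a proper regular subrepresentation containing $E$, contrary to the choice of $b$. So $N_b/E$ is preinjective. Thus $\Ext^1(E/N_a,N_b/E)=0$, and (Q1) gives the inclusion $\subseteq$.

For $\supseteq$, we show that every representation with dimension vector $c$ has a subrepresentation with any given dimension vector $e\in\Gen(c)\cap\Pi$. Applied to $N_b/N_a$, this finishes the proof. Only the real case needs an argument. The points of $\cT(e,c)$ whose distinguished subrepresentation is preprojective form a dense open subset. As $e\in\Gen(c)$, the tuples isomorphic to these points form a dense constructible set, which contains a nonempty Zariski open set $\Omega$.

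Let $N'$ be a real point of $\Omega$. By (Q3), there is a real preprojective $N''$ with dimension vector $e$ such that $N''_\BC$ embeds in $N'_\BC$. Injectivity is a Zariski open condition on $\Hom(N''_\BC,N'_\BC)=\Hom(N'',N')\otimes\BC$, so $N''$ embeds in $N'$. The real points of $\Omega$ are dense among all real tuples in the usual topology. Since the condition $e\in\Sub(N')$ is closed, it holds for all of them.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Dich}(i)]
Take $Z_i=\pi_iH_P$. By the Cayley--Hamilton theorem, all sequences involved are determined by their first $n$ terms. So $h$, $M$ and $\si$ can be computed by rational linear algebra, and $\dim M(j)\le pn$. Factoring the characteristic polynomial of $\si$ \cite{LLL82}, we compute each $M_\la$ over $\BQ(\la)$.

By \cite{CIK97}, a module given over a number field can be decomposed in polynomial time into indecomposables over the real closure or the algebraic closure of that field. We decompose each $M_\la$, over the reals if $\la$ is real. Each summand $N$ lives on one component of $Q$, and is rigid or regular by (Q2) and (Q3). If $N$ is regular, we compute $\Hom(S,N)$ for the finitely many exceptional simples $S$. If it is also real, we test whether $N_\BC$ decomposes. By (Q4), this determines $d^0,\ldots,d^t$.

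All vectors that are now needed lie in $\{0,\ldots,pn\}^p$. This box has polynomial size, since $p$ is fixed. Within it, the sets $\Gen(d)$ are computed by increasing $\sum_jd_j$, using (Q1) for $e\neq d$ and the fact that $d\in\Gen(d)$. The set $\Pi$ is computed from (Q3) by forming sums. Lemmas \ref{L:Indec} and \ref{L:NoShift} then give $\Sub(M,\si)$ by polynomially many unions and Minkowski sums. The result follows from Theorem \ref{T:Dims}.
\end{proof}

\subsection{The wild case}\label{SS:Wild}
We reduce from a problem about subspaces.

\begin{lem}\label{L:Hard}
The following problem is $\exists\BR$-hard. Given rational bases of subspaces $F_t^0\subseteq L_t$, $t=1,\ldots,s$, of a space $\cW=\BR^q$, decide whether there are real subspaces $F_t\subseteq L_t$ with
\begin{equation}\label{eqSubsp}
\sum_t\dim F_t=\sum_t\dim F_t^0\ands\dim\sum_tF_t<\dim\sum_tF_t^0.
\end{equation}
\end{lem}

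\begin{proof}[\bf Proof]
It is $\exists\BR$-hard to decide whether integer polynomials of degree at most two in $x_1,\ldots,x_k$ have a common zero in the closed unit ball \cite{S13}. Homogenize them with a variable $x_0$, and add the equation $x_1^2+\cdots+x_{k+1}^2=x_0^2$. The question becomes whether certain quadratic forms $x^\intercal\Phi_ix$ in $m\ge2$ variables have a common nonzero real zero. Equivalently, we ask whether the space $\cS$ of symmetric $m\times m$ matrices $Y$ with $\operatorname{tr}(\Phi_iY)=0$ for all $i$ contains a matrix of rank one.

Let $l=2m+1$ and $\cW_1=\cS^{m+1}\oplus(\BR^m)^m$, with elements $(Y_0,\ldots,Y_m;z_1,\ldots,z_m)$. Consider the following three direct sum decompositions of $\cW_1$.
\begin{enumerate}
\item The $2m+1$ summands in the definition of $\cW_1$.
\item The range and kernel of the projection that replaces every $Y_i$ by the mean of the $Y_i$, and every $z_i$ by the mean of the $z_i$.
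\item The range and kernel of the projection that keeps the $Y_i$ and replaces $z_i$ by the $i$-th column of $Y_0$.
\end{enumerate}
Call a subspace $\cV\subseteq\cW_1$ \emph{compatible} if, for each decomposition, it is the sum of its intersections with the members. This means that $\cV$ is invariant under the associated projections.

Compatibility with (1) and (2) says that $\cV=\cS_0^{m+1}\oplus\cK^m$ for subspaces $\cS_0\subseteq\cS$ and $\cK\subseteq\BR^m$. Compatibility with (3) then says that the columns of all matrices in $\cS_0$ lie in $\cK$. Moreover,
\[
(m+1)\dim\cS_0+m\dim\cK=l\quad\Longleftrightarrow\quad\dim\cS_0=\dim\cK=1.
\]
So there is a compatible subspace of dimension $l$ exactly when $\cS$ contains a matrix of rank one.

Put $\cW=\cW_1\oplus\BR^{l+1}$. As the $L_t$, take the members of the three decompositions together with the $3l$ lines in $\BR^{l+1}$ spanned by $(1,a,\ldots,a^l)$, $a=1,\ldots,3l$. Any $l+1$ of these lines are independent. Let $F_t^0=L_t$ for these lines and $F_t^0=\{0\}$ for the other $t$. Then \eqref{eqSubsp} asks for $\sum_t\dim F_t=3l$ and $\dim\sum_tF_t\le l$.

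A compatible $\cV$ of dimension $l$ gives the solution $F_t=\cV\cap L_t$. Conversely, suppose that a solution uses $c$ of the lines, and let $\cV\subseteq\cW_1$ be the sum of its other spaces. Then $c\le l$ and $\dim\cV+c\le l$. Each decomposition contributes at most $\dim\cV$ to $\sum_t\dim F_t$, so
\[
3l\le3\dim\cV+c\le3l-2c.
\]
Hence $c=0$, $\dim\cV=l$, and each decomposition contributes exactly $l$. Thus $\cV$ is compatible.
\end{proof}

\begin{lem}\label{L:Simples}
For a fixed Euclidean quiver one can construct, in time polynomial in $s$, rational representations $R_1,\ldots,R_s$ with dimension vector $\delta$ whose complexifications are simple regular and pairwise non-isomorphic.
\end{lem}

\begin{proof}[\bf Proof]
By (Q4), the pairs $(R',R'')$ of simple regular representations with dimension vector $\delta$ and $\Hom(R',R'')=0$ form a nonempty Zariski open set. Fix a rational pair in it and put $R^x=(1-x)R'+xR''$. All but finitely many $R^x$ are simple regular. For a simple regular $R^{x_0}$, the condition $\Hom(R^{x_0},R^x)\ne0$ is given by polynomial equations in $x$ of bounded degree. It fails for $x=0$ or for $x=1$. So every isomorphism class of simples occurs for a bounded number of $x$, and the $R_t$ can be selected from $R^1,R^2,\ldots$ in $O(s)$ trials.
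\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Dich}(ii)]
Let $\varepsilon_j$ be the $j$-th unit vector of $\BZ^p$. A system is non-minimal exactly when $\un n-\varepsilon_j\in\fD(\Si)$ for some $j$. Two systems of order at most $n$ have the same moments if their first $2n$ moments agree. With extra variables for the matrix powers, this is an existential formula of polynomial size. So the problem is in $\exists\BR$. For hardness, take an instance of Lemma \ref{L:Hard} and put $r=\sum_t\dim F_t^0$ and $l_0=\dim\sum_tF_t^0$.

\smallskip\noindent\emph{Step 1: the subquiver.}
Some component of $Q$ is neither Dynkin nor Euclidean. It contains a full Euclidean subquiver $Q'$: take a shortest undirected cycle if there is one, and otherwise apply (Q2) to the tree. Since $Q'$ is not the whole component, some vertex $v$ of $Q'$ is adjacent to a vertex $\omega$ outside $Q'$. Passing to dual systems preserves minimality and reverses the arrows, so we may assume that $v\to\omega$.

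Extend the vector $\delta$ of $Q'$, and the representations $R_t$ of Lemma \ref{L:Simples}, by zero to $Q$. Put $\theta(e)=\sum_j\delta_j\mu(e)_j$ for $e\in\BZ^p$. On vectors supported in $Q'$, this agrees with the function in (Q3).

\smallskip\noindent\emph{Step 2: the representation.}
Let $R=\bigoplus_tR_t\otimes L_t$. For a subspace $\cV\subseteq\cW$, let $J_\cV$ be the representation that equals $\cV$ on $\up\omega$, with identity maps, and is zero elsewhere. Define $N$ as $R\oplus J_\cW$, with one change. On the arrow $v\to\omega$ we use the map
\[
R(v)\to\cW,\qquad\sum_tx_t\otimes z_t\mapsto\sum_t\varphi(x_t)z_t,
\]
where $\varphi$ is the first coordinate on $R_t(v)=\BR^{\delta_v}$. This makes sense because $J_\cW(v)=0$ and $R(\omega)=0$. Then $J_\cW$ is a subrepresentation of $N$ with quotient $R$.

As $\cP$ is diamond-free, each $j\succ\omega$ receives exactly one arrow from $\up\omega$. This has two consequences. First, the dimension vector $e'$ of any subrepresentation of $J_\cW$ satisfies
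\begin{equation}\label{eqJ}
\mu(e')\ge0\ands\mu(e')_\omega=e'_\omega.
\end{equation}
Second, let $F_t\subseteq L_t$ and $\cV=\sum_tF_t$. The spaces of $\bigoplus_tR_t\otimes F_t$ and of $J_\cV$ together form a subrepresentation $E_F$ of $N$, whose dimension vector $e_F$ satisfies
\begin{equation}\label{eqEF}
\mu(e_F)=\Bigl(\sum_t\dim F_t\Bigr)\mu(\delta)+\Bigl(\dim\sum_tF_t\Bigr)\varepsilon_\omega.
\end{equation}

\smallskip\noindent\emph{Step 3: the system.}
Put $\cY_i=N(i)$. Let $\rho_j\colon\cY_{\dn j}\to N(j)$ act on $\cY_i$ by the map along the unique path from $i$ to $j$. The maps $\rho_j$ are surjective, and they carry the inclusions $\cY_{\dn k}\subseteq\cY_{\dn j}$ to the maps of $N$. In particular, $\ker\rho_k\subseteq\ker\rho_j$ for $k\preceq j$.

Put $\cU_j=\ker\rho_j$, and let $K\colon\cU\to\cY$ be the inclusion on each $\cU_j$. The system $(0,K,I,0)$ is poset-causal, with moments $K,0,0,\ldots$. Identify $y$ with the sequence $(y,0,0,\ldots)$ and take $Z_i=\cY_i$. Then $H_{\dn j}=\ker\rho_j$, so $M\cong N$ and $\si=0$.

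Let $\Si$ be the realization that Lemma \ref{L:Shift} produces from the family corresponding to $E_{F^0}$. It has rational entries, is computed in polynomial time, and can be taken with $A=0$ and $D=0$. Its local dimensions are $\mu(h+e_{F^0})$. By Theorem \ref{T:Dims} and \eqref{eqEF}, $\Si$ is non-minimal exactly when $N$ has a subrepresentation $E$ whose dimension vector $e$ satisfies
\begin{equation}\label{eqGoal}
\mu(e)\le r\mu(\delta)+l_0\varepsilon_\omega\ands\mu(e)\ne r\mu(\delta)+l_0\varepsilon_\omega.
\end{equation}

\smallskip\noindent\emph{Step 4: the equivalence.}
If $F$ solves \eqref{eqSubsp}, then $E_F$ satisfies \eqref{eqGoal}. Conversely, let $E$ satisfy \eqref{eqGoal}. Let $E'=E\cap J_\cW$ and let $E''$ be the image of $E$ in $R$, so that $e=e'+e''$.

From \eqref{eqGoal} and $\delta_\omega=0$ we get $\theta(e)\le r\theta(\delta)=0$. On the other hand, $\theta(e')\ge0$ by \eqref{eqJ}. Also $\theta(e'')\ge0$, because $E''$ has no preinjective summand by (Q3). So both numbers vanish. It follows that $\mu(e')$ is zero on $Q'$ and that $E''$ is regular.

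In the category of regular representations of $Q'$, the $R_t$ are pairwise non-isomorphic simple objects with endomorphism ring $\BR$. Hence $E''=\bigoplus_tR_t\otimes F_t$ for some subspaces $F_t\subseteq L_t$. With $r'=\sum_t\dim F_t$, the inequality in \eqref{eqGoal} gives
\[
(r'-r)\mu(\delta)_j\le0\quad\mbox{for all vertices $j$ of $Q'$}.
\]
Now $\mu(\delta)_j$ is positive at a source of $Q'$. It is negative at some other vertex of $Q'$, because $\sum_j\delta_j\mu(\delta)_j=0$. Therefore $r'=r$.

Conditions \eqref{eqJ} and \eqref{eqGoal} now give $0\le\mu(e')\le l_0\varepsilon_\omega$ and $\mu(e')\neq l_0\varepsilon_\omega$. So $\dim E(\omega)=e'_\omega<l_0$. Finally, $E(\omega)$ contains the image of $E(v)=E''(v)$, which is $\sum_tF_t$. Thus $F$ solves \eqref{eqSubsp}.
\end{proof}

\begin{rem}
The Hasse diagram of a coordinator with $k$ followers is a star, which is tame exactly when $k\le4$. The hardness for $k\geq5$ concerns the distribution of the states over the subsystems, not their total number. Indeed, if $1$ is the coordinator, then the realization of Theorem \ref{T:Shift} has total dimension $\sum_j\mu(h)_j=h_1$, which is the McMillan degree.
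\end{rem}

\begin{rem}\label{R:Inherit}
Theorem \ref{T:Dich}(ii) extends to every poset, with or without diamonds, that has an induced subposet which is diamond-free and not tame. To see this, give the remaining subsystems zero input, state and output spaces. A smaller realization then has no states there either.
\end{rem}

\section{Conclusion}

The subspaces $\cR^\pm$ and $\cN^\pm$ are the best structured bounds that any causal choice of coordinates can give. They decide whether a poset-causal Kalman decomposition exists, and the reduction based on them always ends in a minimal system precisely when the poset is a disjoint union of chains. Over diamond-free posets they lead to a description of all attainable local dimensions, and the complexity of recognizing minimal systems is then determined by the undirected Hasse diagram.

For posets with diamonds, Theorem \ref{T:Shift} still provides one minimal realization, and Remark \ref{R:Inherit} gives hardness in many cases. We have not classified the remaining posets, which include the diamond itself.

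\end{document}
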